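\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ff}{\mathbf{f}}

\title{The Parallel Complexity of Constrained Sampling with Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider sampling a strongly log-concave measure restricted to an arbitrary closed convex set $D\subset\bbR^d$, accessed through its metric projection. Suppose that $D$ contains a ball of radius $r$. We show that Wasserstein--2 error $\eps\sqrt d$ can be reached in $\min\{\sqrt d/r,\,d^{1/3}\}$ rounds of parallel projections, up to a factor polynomial in $1/\eps$ and $\log(d/r)$. Earlier guarantees require $d/r^2$ sequential steps, or at least $d$ steps if the dependence on $r$ is to be logarithmic. The algorithm is a penalized Langevin scheme whose penalty is adapted to the shape of $D$. For small fixed $\eps$ we prove a lower bound, valid for every algorithm, which matches up to logarithms for all $r\geq d^{-O(1)}$.
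\end{abstract}

\maketitle

\section{Introduction}
Let $D\subset\bbR^d$ be closed and convex, with metric projection $\Pi$. The reflected Langevin diffusion on $D$ with energy $g$ and diffusion coefficient $\sqrt2$ has the invariant measure
\[
\pi(dx)\propto e^{-g(x)}\mathbf 1_{\{x\in D\}}\,dx .
\]
Mane and Boukardagha \cite{MB} approximate $\pi$ by $\pi^n\propto e^{-f_n}$, where
\[
f_n(x)=g(x)+\frac n2\dist^2(x,D),
\]
and apply the unadjusted Langevin algorithm to $f_n$. Each step of the resulting scheme, PCULA, uses one gradient of $g$ and one projection. A large $n$ reduces the bias but forces small steps, and they ask what can be gained from other penalties, step sizes and integrators. We determine how far the number of sequential steps can be reduced by any method built from the same operations.

Throughout, we make the following assumptions.
\begin{enumerate}
\item[(A1)] $g\in C^1(\bbR^d)$ is $1$-strongly convex, $\nabla g$ is $L$-Lipschitz, and $|\nabla g(0)|\leq\sqrt d$.
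\item[(A2)] $D$ is closed and convex and contains the ball $B(0,r)$, where $0<r\leq\sqrt d$.
\end{enumerate}
Other diffusion coefficients and convexity constants reduce to these by scaling. The measure $\pi$ lives at distance $O(\sqrt d)$ from the origin. As in \cite{Lehec}, we measure errors relative to this length and ask for $W_2\leq\eps\sqrt d$. The relevant aspect ratio is
\[
\Lambda=\sqrt d/r .
\]
A \emph{query} at $x$ returns $g(x)$, $\nabla g(x)$ and $\Pi(x)$. A \emph{round} is a set of queries chosen on the basis of the answers in earlier rounds. Computation between rounds is not counted.

Our main result is that, for fixed $L$, small fixed $\eps$, $r\geq d^{-O(1)}$ and polynomially many queries, the optimal number of rounds is
\begin{equation}\label{main}
\min\{\Lambda,\;d^{1/3}\}
\end{equation}
up to logarithmic factors. The upper bound is Theorem \ref{upper} and the lower bound is Theorem \ref{lower}. In particular, the cost of a thin domain stops growing polynomially once $\Lambda$ reaches $d^{1/3}$. No regularity of $\partial D$, rounding of $D$ or warm start is assumed. As a consequence, $\vol(D)^{1/d}$ can be estimated within a factor $e^{\eps}$ in about $d^{1/3}$ rounds (Corollary \ref{volume}).

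Projected and penalized Langevin algorithms were analyzed in \cite{BEL,Brosse,GHZ,Lehec}. For fixed $\eps$, Lehec \cite{Lehec} obtains about $\Lambda^2$ steps when $g$ is $O(\sqrt d)$-Lipschitz on $D$. The parallel sampler of \cite{ACV}, applied to $f_n$, also takes about $\Lambda^2$ rounds. For $r=1$ these bounds are of order $d$, while \eqref{main} is $d^{1/3}$. Geometric random walks depend only logarithmically on $r$ and control the total variation distance, but their query bounds are at least quadratic in $d$; see \cite{JLLV}. We know of no earlier method with logarithmic dependence on $r$ and $o(d)$ rounds. The branch $\Lambda$ of \eqref{main} agrees with the continuous-time rate of underdamped dynamics \cite{CLW}, and the branch $d^{1/3}$ goes beyond that rate. Without a constraint, $d^{o(1)}$ queries suffice for well-conditioned targets \cite{OpenAI}. Lower bounds for parallel sampling with derivative oracles appear in \cite{Dogariu}; they do not apply to a projection, which solves a global problem.

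The upper bound is attained by the \textbf{Adapted Penalty Langevin Algorithm (APLA)}
\[
\bX_{j+1}=\bX_j-h\bM^{-1}\nabla U(\bX_j)+\sqrt{2h}\,\bM^{-1/2}\xi_j .
\]
It evolves logarithmically many copies of the state, and the scalar penalty is replaced by a matrix $\bM$ which defines the envelope $U$. Sections 2 and 3 construct $\bM$ and show that polylogarithmically many steps suffice. Section 4 shows that $\bM$, and each gradient of $U$, can be computed in the number of rounds \eqref{main}. Section 5 proves the lower bound.

Several tools are borrowed. The matrix in Section 2 is a functional version of the $\ell$-position of Figiel and Tomczak-Jaegermann \cite{FT}, and Lemma \ref{pisier} adapts Pisier's argument for $K$-convexity \cite{Pisier}. The decomposition in Lemma \ref{local} is a form of stochastic localization \cite{EM}. The exponent $1/3$ for minimizing Gaussian averages comes from parallel convex optimization \cite{BJLLS,Ball,Resque}. The lower bound hides a chain by a random rotation, in the manner of Nemirovski \cite{Nem}.

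\section{Adapted Penalization via the Conjugate Energy}
Fix $\delta\in(0,\frac12]$, to be chosen in terms of $\eps$, and put
\[
n=\lceil\Lambda^2/\delta^2\rceil,\qquad \kappa=L+n,\qquad \ell=\delta^{-1}\log(2d\kappa/\delta).
\]
The letters $c,C$ denote positive absolute constants, and $\xi,\zeta$ denote standard Gaussian vectors. We use Talagrand's inequality \cite{OV}: if $\mu\propto e^{-V}$ with $V$ $\alpha$-strongly convex, then $W_2^2(\rho,\mu)\leq\frac2\alpha\KL(\rho\,|\,\mu)$. We first pass from $\pi$ to $\pi^n$.

\begin{lem}\label{bias}
We have $W_2^2(\pi,\pi^n)\leq7\delta d$.
\end{lem}
\begin{proof}
By (A1), $g(x)-g(0)\geq-d/2$. For $s\geq0$, convexity then gives $g((1+s)x)\geq g(x)-sd/2$. By (A2), $D+B(0,sr)\subset(1+s)D$, so
\[
\int_{D+B(0,sr)}e^{-g}\leq(1+s)^de^{sd/2}\int_De^{-g}\leq e^{3sd/2}\int_De^{-g}.
\]
Let $R$ be the norm of a standard Gaussian vector in $\bbR^2$, so that $e^{-nt^2/2}=\mathbb P(R\geq\sqrt n\,t)$. Put $a=3d/(2r\sqrt n)\leq\frac32\delta\sqrt d$. Taking $s=R/(r\sqrt n)$ and using Gaussian concentration,
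\[
\KL(\pi\,|\,\pi^n)=\log\frac{\int e^{-f_n}}{\int_De^{-g}}\leq\log\E e^{aR}\leq\sqrt2\,a+\frac{a^2}2\leq\frac72\delta d .
\]
Since $f_n$ is $1$-strongly convex, Talagrand's inequality completes the proof.
\end{proof}

Write $f=f_n-\min f_n$ and $Z=\int e^{-f}$, and let $x_*$ be the minimizer of $f$. Then $|x_*|\leq\sqrt d$ and
\[
\tfrac12|x-x_*|^2\leq f(x)\leq\tfrac\kappa2|x-x_*|^2 .
\]
We work with the conjugate energy
\[
\varphi(\theta)=\sup_x\{\langle\theta,x\rangle-f(x)\}.
\]
It is $\kappa^{-1}$-strongly convex with $1$-Lipschitz gradient, and $\varphi(0)=0$, $\nabla\varphi(0)=x_*$.

The shape of the target is measured by the function
\[
\Psi(\Sigma)=\E\varphi(\Sigma^{1/2}\xi)-\tfrac12\log\det\Sigma,\qquad\Sigma\succ0 .
\]
As a function of $A=\Sigma^{1/2}$, it is $\kappa^{-1}$-strongly convex in the Frobenius norm and tends to infinity at singular matrices. It therefore has a unique minimizer $\Sigma_*=A_*^2$. The law of $A\xi$ depends only on $AA^T$, so $A_*$ also minimizes $\E\varphi(A\xi)-\log|\det A|$ over all invertible matrices. Hence
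\begin{equation}\label{stat}
\E\big[\nabla\varphi(A_*\xi)\,\xi^T\big]=A_*^{-1}.
\end{equation}
Gaussian integration by parts gives $\Sigma_*^{-1}=\E\nabla^2\varphi(A_*\xi)$, and thus $I\preceq\Sigma_*\preceq\kappa I$.

The next lemma says that $A_*^{-1}$ is the correct scale for $f$ from both sides. Put $k=\lceil\log_2(2\kappa)\rceil$.

\begin{lem}\label{pisier}
We have $\E\varphi(A_*\xi)\leq d$. Moreover, there are measurable maps $V^\pm:\bbR^d\to\bbR^d$ such that
\[
\E f(V^\pm(\xi))\leq d,\qquad V^+(\xi)-V^-(\xi)=\frac{A_*^{-1}\xi}{2k}.
\]
\end{lem}
\begin{proof}
Let $Y(\xi)=\nabla\varphi(A_*\xi)$. Then $f(Y)+\varphi(A_*\xi)=\langle A_*\xi,Y\rangle$, which has mean $d$ by \eqref{stat}. Both terms on the left have nonnegative mean, so both means are at most $d$. In particular $\E|Y-x_*|^2\leq2d$.

Let $Y=\sum_{j\geq0}Y^{(j)}$ be the Hermite expansion. By \eqref{stat}, $Y^{(1)}=A_*^{-1}\xi$. For $|t|\leq\frac12$ set
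\[
Y_t(\xi)=\E_\zeta\, Y\big(t\xi+\sqrt{1-t^2}\,\zeta\big)=\sum_jt^jY^{(j)}(\xi).
\]
Jensen's inequality gives $\E f(Y_t)\leq d$.

Bernstein's inequality states that $|p'(0)|\leq2k\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $k$. By the Hahn--Banach theorem, $p\mapsto p'(0)$ is represented on these polynomials by a signed measure on $[-\frac12,\frac12]$ of total variation at most $2k$. This measure has total mass zero, so it can be written as $k(\mu_+-\mu_-)$ with probability measures $\mu_\pm$. Put $Y^\pm=\int Y_t\,d\mu_\pm(t)$. Then $\E f(Y^\pm)\leq d$ and
\[
Y^+-Y^-=k^{-1}A_*^{-1}\xi+e,\qquad e=\sum_{j>k}c_jY^{(j)},\qquad|c_j|\leq2^{-k}.
\]
By orthogonality $\E|e|^2\leq2d\,4^{-k}$, so $\E f(x_*+e)\leq d$. We take $V^+=\frac12(Y^++x_*)$ and $V^-=\frac12(Y^-+x_*+e)$.
\end{proof}

Lemma \ref{pisier} controls differences of points of low energy, but does not locate those points. We therefore use several copies of the state, and apply the adapted penalty only to their differences. Let
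\[
N=\big\lceil\delta^{-1}\log(4\kappa/\delta^2)\big\rceil,\qquad\lambda=\frac12\Big(\frac{\delta}{4kN}\Big)^2,
\]
and let $\Sigma$ be any symmetric matrix satisfying
\begin{equation}\label{approx}
\tfrac12\Sigma_*\preceq\Sigma\preceq2\Sigma_* .
\end{equation}
For $\bx=(x_1,\dots,x_N)\in(\bbR^d)^N$ with average $\bar x$, put $\ff(\bx)=\sum_if(x_i)$ and define $\bM$ by
\[
\|\bx\|_{\bM}^2=\langle\bx,\bM\bx\rangle=\frac1\lambda\sum_{i=1}^N\langle x_i-\bar x,\Sigma(x_i-\bar x)\rangle+N|\bar x|^2 .
\]
Note that
\begin{equation}\label{Mbounds}
|\bx|^2\leq\|\bx\|_{\bM}^2\leq\lambda^{-1}\sum_i\langle x_i,\Sigma x_i\rangle .
\end{equation}
The \emph{adapted penalized energy} is the Moreau envelope
\begin{equation}\label{U}
U(\bx)=\min_{\bp}\Big\{\ff(\bp)+\tfrac12\|\bx-\bp\|^2_{\bM}\Big\}.
\end{equation}
We record its standard properties. It is convex, $0\leq U\leq\ff$, and its gradient is $1$-Lipschitz in the coordinates $\bM^{1/2}\bx$. If $\bp$ is the minimizer in \eqref{U}, then $\nabla U(\bx)=\bM(\bx-\bp)$, so
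\begin{equation}\label{gradU}
\|\nabla U(\bx)\|^2_{\bM^{-1}}\leq2U(\bx).
\end{equation}
The conjugate of $U$ is $\Theta\mapsto\sum_i\varphi(\theta_i)+\frac12\|\Theta\|_{\bM^{-1}}^2$, whose gradient is $2$-Lipschitz. Hence $U$ is $\frac12$-strongly convex in the Euclidean norm.

\section{Convergence to the Constrained Measure in Wasserstein-2 Distance}
Two estimates are needed. The penalty must be strong enough to leave the partition function nearly unchanged. It must also be weak enough that a short run reaches a measure of low free energy. They follow from the two parts of Lemma \ref{pisier}.

\begin{lem}\label{partition}
We have $\log\int e^{-U}\leq N\log Z+4\delta Nd$.
\end{lem}
\begin{proof}
Decreasing $\Sigma$ decreases $U$, so we may assume $\Sigma=\Sigma_*/2$. Let $\xi_1,\dots,\xi_N,\zeta$ be independent, and define $\Xi=(\Xi_1,\dots,\Xi_N)$ by
\[
\Xi_i=\frac1{2N}\Big(V^+(\xi_i)+\sum_{j\neq i}V^-(\xi_j)\Big)+\frac12\big(x_*+\kappa^{-1/2}\zeta\big).
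\]
By convexity $\E f(\Xi_i)\leq d$, and so $\E|\bar\Xi-x_*|^2\leq2d$. Moreover,
\[
\delta(\Xi_i-\bar\Xi)=\sqrt{2\lambda}\,A_*^{-1}(\xi_i-\bar\xi).
\]
Under $\gamma=\mathcal N(0,\bM^{-1})$, the differences $(x_i-\bar x)_i$ have exactly this law, and $\sqrt N\bar x$ is an independent standard Gaussian. Given $\xi_1,\dots,\xi_N$, the vector $G=\delta\sqrt N(\bar\Xi-\E\bar\Xi)$ is Gaussian with covariance $\frac{\delta^2N}{4\kappa}I$. The chain rule and convexity of relative entropy give
\[
\KL\big(\delta(\Xi-\E\Xi)\,\big|\,\gamma\big)\leq\tfrac12\E|G|^2+\frac d2\log\frac{4\kappa}{\delta^2N}\leq\delta^2Nd+\frac d2\log\frac{4\kappa}{\delta^2}\leq\delta Nd .
\]

Fix $\bx$ and let $\bp$ be the minimizer in \eqref{U}. Let $\rho$ be the law of $(1-\delta)\bp+\delta\Xi$, and let $\gamma_{\bx}$ be the translate of $\gamma$ with mean $(1-\delta)\bx+\delta\E\Xi$. Then
\[
\int\ff\,d\rho\leq\ff(\bp)+\delta Nd,\qquad\KL(\rho\,|\,\gamma_{\bx})\leq\delta Nd+\tfrac12\|\bx-\bp\|_{\bM}^2 .
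\]
The Gibbs inequality $-\log\int e^{-\ff}d\gamma_{\bx}\leq\int\ff\,d\rho+\KL(\rho\,|\,\gamma_{\bx})$ yields
\[
e^{-U(\bx)}\leq e^{2\delta Nd}\int e^{-\ff}\,d\gamma_{\bx}.
\]
Integrating in $\bx$ gives $\int e^{-U}\leq e^{2\delta Nd}(1-\delta)^{-Nd}Z^N\leq e^{4\delta Nd}Z^N$.
\end{proof}

The variance of $\pi^n$ in the adapted norm may be large. However, $\pi^n$ is a mixture of measures of small variance, at little cost in entropy.

\begin{lem}\label{local}
There is a random probability measure $\nu$ with $\E\nu=\pi^n$ such that
\[
\E\KL(\nu\,|\,\pi^n)\leq2\delta d,\qquad\E\tr\big(\Sigma_*\operatorname{Cov}(\nu)\big)\leq\frac{2d}\delta,\qquad\E\int|x-x_*|^2d\nu\leq d .
\]
\end{lem}
\begin{proof}
Let $X\sim\pi^n$. Integration by parts gives $\E\langle\nabla f(X),X-x_*\rangle=d$. Hence $\E f(X)\leq d$ and $\E|X-x_*|^2\leq d$.

For $t>0$, observe $Y=\sqrt t\,A_*X+\xi$ with $\xi$ independent of $X$, and let $v(t)=\E|A_*X-\E[A_*X\,|\,Y]|^2$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then
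\[
\E\langle\xi,A_*X'\rangle=\E\langle Y,A_*X\rangle-\sqrt t\,\E\big|\E[A_*X\,|\,Y]\big|^2=\sqrt t\,v(t).
\]
On the other hand $\langle A_*\xi,X'\rangle\leq\varphi(A_*\xi)+f(X')$. Lemma \ref{pisier} therefore gives $v(t)\leq2d/\sqrt t$. By the I--MMSE identity \cite{GSV}, the mutual information of $X$ and $Y$ equals $\frac12\int_0^tv(s)\,ds$, which is at most $2d\sqrt t$. Take $t=\delta^2$, and let $\nu$ be the law of $X$ given $Y$.
\end{proof}

Put $K=\lceil3/(\lambda\delta^3)\rceil$, and note that $N,K,\lambda^{-1}\leq\ell^C$. Consider the chain
\begin{equation}\label{chain}
\bX_{j+1}=\bX_j-\delta\bM^{-1}\nabla U(\bX_j)+\sqrt{2\delta}\,\bM^{-1/2}\xi_j,\qquad\bX_0=(x_*,\dots,x_*),
\end{equation}
where the $\xi_j$ are independent standard Gaussian vectors in $\bbR^{Nd}$.

\begin{thm}\label{ideal}
Let $J$ be uniform on $\{1,\dots,K\}$ and independent of the chain. The law $\rho$ of the first component of $\bX_J$ satisfies $W_2(\rho,\pi)\leq13\sqrt{\delta d}$.
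\end{thm}
\begin{proof}
Let $\rho_j$ be the law of $\bX_j$, and let $\mathcal F(\omega)=\int U\,d\omega+\int\omega\log\omega$. Write $W_{\bM}$ for the Wasserstein--2 distance associated with $\|\cdot\|_{\bM}$. In the coordinates $\bM^{1/2}\bx$, the chain is the unadjusted Langevin algorithm for a convex potential with $1$-Lipschitz gradient. By \cite[Lemmas 3--5]{DMM}, every $\omega$ with finite entropy and second moment satisfies
\[
\mathcal F(\rho_{j+1})\leq\mathcal F(\omega)+\frac{W_{\bM}^2(\rho_j,\omega)-W_{\bM}^2(\rho_{j+1},\omega)}{2\delta}+\delta Nd .
\]
We take $\omega=\nu^{\otimes N}$, with $\nu$ from Lemma \ref{local}. Since $U\leq\ff$ and $\Sigma\preceq2\Sigma_*$,
\[
\E\mathcal F(\omega)\leq-N\log Z+2\delta Nd,\qquad\E W_{\bM}^2(\rho_0,\omega)\leq\frac{4Nd}{\lambda\delta}+Nd\leq\frac{5Nd}{\lambda\delta}.
\]
Sum over $j<K$ and average over $\nu$. By convexity of $\mathcal F$, the law $\bar\rho$ of $\bX_J$ satisfies $\mathcal F(\bar\rho)\leq-N\log Z+4\delta Nd$. We also have $\mathcal F((\pi^n)^{\otimes N})\leq-N\log Z$. For $\mu\propto e^{-U}$, Lemma \ref{partition} now gives
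\[
\KL(\bar\rho\,|\,\mu)\leq8\delta Nd,\qquad\KL\big((\pi^n)^{\otimes N}\,\big|\,\mu\big)\leq4\delta Nd .
\]
Since $U$ is $\frac12$-strongly convex, Talagrand's inequality yields
\[
W_2\big(\bar\rho,(\pi^n)^{\otimes N}\big)\leq(\sqrt{32}+4)\sqrt{\delta Nd}\leq10\sqrt{\delta Nd}.
\]
All $N$ marginals of $\bar\rho$ equal $\rho$, so $W_2(\rho,\pi^n)\leq10\sqrt{\delta d}$. Lemma \ref{bias} completes the proof.
\end{proof}

\section{Parallel Implementation of the Penalized Scheme}
\subsection{Minimizing Gaussian Averages}
It remains to compute $\Sigma$ and $\nabla U$. In this section, \emph{polynomial} means bounded by $(2d\kappa/\delta)^C$. \emph{With high probability} means that the probability of failure can be made smaller than any prescribed inverse polynomial. Every subroutine is stopped when it reaches its stated budget.

We use the accelerated proximal gradient method with inexact gradients \cite[Proposition 4]{SLB}. Let $F=F_1+F_2$, where $F_1$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient and $F_2$ is closed and convex. Each step uses one proximal map of $F_2$ and one gradient of $F_1$, with error at most $\eta$. After $t$ steps,
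\begin{equation}\label{AGD}
F(x_t)-\min F\leq4e^{-t\sqrt{\alpha/\beta}}\big(F(x_0)-\min F\big)+C\beta\eta^2/\alpha^2 .
\end{equation}

A \emph{batch} is a polynomial number of simultaneous evaluations of $\varphi$ and $\nabla\varphi$, at points of polynomial norm, to inverse polynomial accuracy.

\begin{lem}\label{batch}
A batch costs $O(\sqrt L\,\ell)$ rounds and polynomially many queries.
\end{lem}
\begin{proof}
The point $\nabla\varphi(\theta)$ minimizes $F_1+F_2$, where $F_1=g-\langle\theta,\cdot\rangle$ and $F_2=\frac n2\dist^2(\cdot,D)$. The minimum value is $\min f_n-\varphi(\theta)$, and $\min f_n$ is obtained from $\theta=0$. The proximal map of $tF_2$ is $x\mapsto(x+tn\Pi(x))/(1+tn)$. Apply \eqref{AGD} with $x_0=0$, for all $\theta$ in parallel.
\end{proof}

One batch determines a Gaussian average of $\varphi$ on a whole neighborhood of its parameters. This reweighting idea is from \cite{BJLLS,Resque}; we also need it for changes of covariance.

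\begin{lem}\label{model}
Let $\psi\in C^1(\bbR^p)$ satisfy $|\psi(u)|+|\nabla\psi(u)|\leq M(1+|u|^2)$, and let $p$, $M$ and $1/\eta$ be polynomial. Polynomially many simultaneous evaluations of $\psi$, at points of polynomial norm and with error at most $\eta/8$, determine either of the following functions uniformly within $\eta$, with high probability:
\begin{enumerate}
\item[(i)] $\omega\mapsto\E\psi(\omega+\xi)$ on $B(\omega_0,1)$, where $|\omega_0|$ is polynomial;
\item[(ii)] $B\mapsto\E\psi(B\xi)$ on the symmetric matrices with $\|B-B_0\|_F\leq\frac1{100}$, where $\frac12I\preceq B_0\preceq2I$.
\end{enumerate}
\end{lem}
\begin{proof}
Sample from the Gaussian measure at the central parameter. Let $w$ be the density, with respect to this measure, of the Gaussian measure at another parameter. In case (i), $\E w^4\leq e^6$. In case (ii), the eigenvalues $s_i$ of $B_0^{-1}B^2B_0^{-1}$ satisfy $\sum_i(s_i-1)^2\leq\frac1{400}$, and
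\[
\E w^4=\prod_is_i^{-3/2}(4-3s_i)^{-1/2}\leq\exp\Big(C\sum_i(s_i-1)^2\Big)\leq C .
\]
Thus $w\psi$ is an unbiased estimator with polynomial variance.

Split the samples into $m$ groups of polynomial size. With probability at least $\frac34$, a given group has its average of $w\psi$ within $\eta/4$ of the mean and its average of $w$ at most $2$. Hence the median of the computed averages has error at most $\eta/2$, except with probability $e^{-m/8}$. The function being estimated has a polynomial Lipschitz constant, so it suffices to treat a net whose cardinality has polynomial logarithm. A union bound with polynomial $m$ does this. Finally, all samples have polynomial norm with high probability.
\end{proof}

The next lemma is the ball acceleration theorem of Carmon et al.\ \cite{Ball}. We give a short proof of the form that we need. The decrease of squared distance in its inner loop also appears in \cite{Brox}.

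\begin{lem}\label{accel}
Let $\mathcal K$ be a compact convex subset of a Euclidean space, of diameter at most $R$, and let $F$ be convex and $M$-Lipschitz on $\mathcal K$, where $M,R\geq1$. Call a function a \emph{model at} $z\in\mathcal K$ if it is within $\eta$ of $F$ on $\mathcal K\cap B(z,1)$. If $0<\Delta_0\leq1$ and $\eta\leq(\Delta_0/2MR)^C$, then $O(R^{2/3}\log(2MR/\Delta_0))$ successive models suffice to minimize $F$ on $\mathcal K$ within $\Delta_0$.
\end{lem}
\begin{proof}
Let $x^*$ be a minimizer and $e=F-F(x^*)$. Initially $e\leq MR$. It suffices to pass from a point $x_0$ with $e(x_0)\leq\Delta$, where $\Delta_0\leq\Delta\leq MR$, to a point with $e\leq\Delta/2$ using $O(R^{2/3})$ models. Put $T=\lceil R^{2/3}\rceil$, $\gamma=2\Delta T^2/R^2$ and $\eta'=\sqrt{6\eta/\gamma}$. We may assume $\eta'\leq1/(8R)$.

We first compute the minimizer $z^*$ of $H=F+\frac\gamma2|\cdot-y|^2$ on $\mathcal K$, for a given $y\in\mathcal K$. Let $z'$ minimize $H$ on $\mathcal K\cap B(z,1)$. By strong convexity, a model at $z$ gives a point of $\mathcal K$ within $\eta'$ of $z'$. If $z'\neq z^*$, then $|z'-z|=1$ and $\langle z'-z,z^*-z'\rangle\geq0$. Indeed, otherwise a small move from $z'$ toward $z^*$ would stay in the ball and decrease $H$. In this case
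\[
|z'-z^*|^2\leq|z-z^*|^2-1 .
\]
Iterate the computed step from $z=y$, and stop after a step shorter than $\frac12$. Each step with $z'\neq z^*$ lowers the squared distance to $z^*$ by at least $\frac12$. The procedure therefore uses at most $2|y-z^*|^2+2$ models, and it ends within $\eta'$ of $z^*$.

Now set $v_0=x_0$. Given $x_j$ and $v_j$, put $y_j=(1-\frac1T)x_j+\frac1Tv_j$. Let $z_j$ be the point $z^*$ for $y=y_j$, and let $x_{j+1}$ be its computed approximation. Let $v_{j+1}$ be the projection of $v_j+T(x_{j+1}-y_j)$ onto $\mathcal K$. Optimality of $z_j$ gives
\[
F(z_j)\leq F(w)+\gamma\langle y_j-z_j,z_j-w\rangle,\qquad w\in\mathcal K .
\]
Take $w=(1-\frac1T)x_j+\frac1Tx^*$ and expand $|v_j+T(z_j-y_j)-x^*|^2$. This yields
\[
e(x_{j+1})-\big(1-\tfrac1T\big)e(x_j)+\frac\gamma2|z_j-y_j|^2\leq\frac\Delta{R^2}\big(|v_j-x^*|^2-|v_{j+1}-x^*|^2\big)+\Big(M+\frac{2\Delta T}R\Big)\eta' ,
\]
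where the last term accounts for replacing $z_j$ by $x_{j+1}$. By the assumption on $\eta$, that term is at most $\Delta/(6T)$. Summing over $j<6T$,
\[
\frac1T\sum_{j=1}^{6T}e(x_j)+\frac\gamma2\sum_{j<6T}|z_j-y_j|^2\leq3\Delta .
\]
Thus the average of $x_1,\dots,x_{6T}$ has $e\leq\Delta/2$. Also $\sum_j|z_j-y_j|^2\leq3R^2/T^2\leq3T$, so at most $18T$ models were used.
\end{proof}

\subsection{Adapted Penalty Langevin Algorithm (APLA)}
Both of our computational tasks are minimizations of Gaussian averages of $\varphi$, over regions of radius about $\sqrt d$ in the units of Lemma \ref{model}. This is the source of the exponent $1/3$.

\begin{lem}\label{round}
A matrix $\Sigma$ satisfying \eqref{approx} can be found, with high probability, in $\ell^C\min\{\sqrt\kappa,d^{1/3}\}$ batches.
\end{lem}
\begin{proof}
Write $e(\Sigma)=\Psi(\Sigma)-\Psi(\Sigma_*)$. It suffices to reach $e(\Sigma)\leq1/(32\kappa)$. Indeed, strong convexity then gives $\|\Sigma^{1/2}-A_*\|_F\leq\frac14$. As $A_*\succeq I$, we get $\frac34|A_*u|\leq|\Sigma^{1/2}u|\leq\frac54|A_*u|$ for all $u$, which implies \eqref{approx}. We also note that
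\begin{equation}\label{coercive}
\Psi(I)\leq\frac d2,\qquad\Psi(\Sigma)\geq\frac{\tr\Sigma}{2\kappa}-\frac12\log\det\Sigma\geq\frac{\tr\Sigma}{4\kappa}-\frac d2\log(2\kappa).
\end{equation}

For the bound $\sqrt\kappa$, apply \eqref{AGD} on symmetric matrices, starting at $I$. Take $F_1(A)=\E\varphi(A\xi)$, and take $F_2(A)=-\log\det A$ for $A\succ0$ and $F_2=+\infty$ otherwise. Here $\alpha=\kappa^{-1}$ and $\beta=1$. The gradient of $F_1$ is the symmetric part of $\E[\nabla\varphi(A\xi)\xi^T]$, which one batch estimates to inverse polynomial accuracy.

For the bound $d^{1/3}$, we minimize over successive multiplicative neighborhoods, as in \cite{AGLOW}. Let $\eta<1$ be inverse polynomial. Suppose that $\Sigma\succeq\eta I$ and $\Psi(\Sigma)\leq\Psi(I)+1$; by \eqref{coercive}, $\|\Sigma\|$ is polynomial. The function
\[
F(B)=\Psi(\Sigma^{1/2}B^2\Sigma^{1/2})=\E\varphi(\Sigma^{1/2}B\xi)-\log\det B-\tfrac12\log\det\Sigma
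\]
is convex on $\mathcal K=\{\frac12I\preceq B\preceq2I\}$. This set has diameter $O(\sqrt d)$ in the norm $100\|\cdot\|_F$. By Lemmas \ref{model}(ii) and \ref{accel}, $O(d^{1/3}\ell)$ batches produce a matrix $B$ which minimizes $F$ on $\mathcal K$ within $\eta$. We replace $\Sigma$ by
\[
\Sigma'=\Sigma^{1/2}B^2\Sigma^{1/2}+\eta I .
\]
Since $\nabla\varphi$ is $1$-Lipschitz, $\Psi(\Sigma')\leq F(B)+\eta d/2$.

To measure the progress, let $H=\frac12\log(\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2})$. Then $F(e^H)=\Psi(\Sigma_*)$ and $\|H\|\leq H_0:=C\log(2d\kappa/\eta)$. Let $(u_i)$ be an orthonormal eigenbasis of $H$. The function
\[
(b_1,\dots,b_d)\mapsto\E\varphi\Big(\Sigma^{1/2}\sum_ib_i\langle\xi,u_i\rangle u_i\Big)
\]
is convex and is even in each variable. It is therefore nondecreasing in each $b_i\geq0$, and it follows that $t\mapsto F(e^{tH})$ is convex. Since $e^{H/(2H_0)}\in\mathcal K$,
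\[
e(\Sigma')\leq\Big(1-\frac1{2H_0}\Big)e(\Sigma)+2\eta d .
\]
Choose $\eta$ so that $4H_0\eta d\leq1/(64\kappa)$, and start from $\Sigma=I$. The two assumptions on $\Sigma$ are then preserved, and $e(\Sigma)\leq1/(32\kappa)$ after $O(\ell^2)$ replacements.
\end{proof}

\begin{lem}\label{grad}
Assume \eqref{approx}, and let $U(\bx)\leq4K^2Nd$. With high probability, $\ell^C\min\{\sqrt\kappa,d^{1/3}\}$ batches produce $\widehat\Theta$ such that
\[
\|\widehat\Theta-\nabla U(\bx)\|_{\bM^{-1}}\leq\frac{\sqrt{\delta d}}{K+1}.
\]
\end{lem}
\begin{proof}
By duality, $\Theta_*=\nabla U(\bx)$ minimizes
\[
\Phi(\Theta)=\sum_i\varphi(\theta_i)+\tfrac12\|\Theta\|_{\bM^{-1}}^2-\langle\Theta,\bx\rangle,
\]
and $\Phi(\Theta_*)=-U(\bx)$. Strong convexity of $U$ shows that $|\bx|$ is polynomial. The function $\Phi$ is $\kappa^{-1}$-strongly convex with $2$-Lipschitz gradient, so \eqref{AGD} gives the bound $\sqrt\kappa$.

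For the other bound, put $s=\delta/(12N(K+1)^4)$. Define $\Phi_s$ by replacing each term $\varphi(\theta_i)$ in $\Phi$ with $\E\varphi(\theta_i+\frac s2\Sigma^{1/2}\xi)$. Since $\Sigma/4\preceq\Sigma_*$, Jensen's inequality and Lemma \ref{pisier} give $\E\varphi(\frac12\Sigma^{1/2}\xi)\leq d$. By convexity,
\begin{equation}\label{smooth}
\Phi\leq\Phi_s,\qquad\Phi_s\big((1-s)\Theta_*\big)\leq(1-s)\Phi(\Theta_*)+sNd .
\end{equation}
Use the coordinates $\omega_i$ defined by $\theta_i=\frac s2\Sigma^{1/2}\omega_i$. In them, $\Phi_s$ is a known quadratic plus a Gaussian average of the form in Lemma \ref{model}(i). By \eqref{Mbounds} and \eqref{gradU},
\[
\sum_i|\Sigma^{-1/2}\theta_{*,i}|^2\leq\lambda^{-1}\|\Theta_*\|^2_{\bM^{-1}}\leq8K^2Nd/\lambda .
\]
Hence $(1-s)\Theta_*$ lies in the ball $|\omega|\leq6Ks^{-1}\sqrt{Nd/\lambda}$, whose radius is at most $\ell^C\sqrt d$. By Lemma \ref{accel}, $\ell^Cd^{1/3}$ batches produce $\widehat\Theta$ which minimizes $\Phi_s$ on this ball within $s$. Finally, $\Phi$ is $1$-strongly convex for $\|\cdot\|_{\bM^{-1}}$, so \eqref{smooth} gives
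\[
\tfrac12\|\widehat\Theta-\Theta_*\|^2_{\bM^{-1}}\leq\Phi(\widehat\Theta)-\Phi(\Theta_*)\leq s\big(U(\bx)+2Nd\big)\leq6sK^2Nd .
\]
The choice of $s$ completes the proof.
\end{proof}

\begin{algorithm}[H]
\caption{Adapted Penalty Langevin Algorithm (APLA)}
\begin{algorithmic}[1]
\State \textbf{Input:} $L$, $r$ and $\delta$
\State Compute $\Sigma$ by Lemma \ref{round} and form $\bM$
\State \textbf{Initialize:} $\widehat\bX_0=(\hat x,\dots,\hat x)$, where $|\hat x-\nabla\varphi(0)|\leq\sqrt{\delta d/N}/(K+1)$
\State Sample $J$ uniformly from $\{1,\dots,K\}$
\For{$j=0$ to $J-1$}
\State Compute $\widehat\Theta_j$ by Lemma \ref{grad} at $\widehat\bX_j$, and sample $\xi_j\sim\mathcal N(0,I_{Nd})$
\State $\widehat\bX_{j+1}=\widehat\bX_j-\delta\bM^{-1}\widehat\Theta_j+\sqrt{2\delta}\,\bM^{-1/2}\xi_j$
\EndFor
\State \textbf{Output:} the first component of $\widehat\bX_J$, projected onto $B(0,\delta^{-1/4}\sqrt d)$ and then onto $D$
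\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Assume (A1) and (A2), and let $0<\eps<1$. With $\delta=c\eps^4$, APLA outputs a point of $D$ whose law $\widehat\pi$ satisfies
\[
W_2(\widehat\pi,\pi)\leq\eps\sqrt d .
\]
It makes at most $(2dL\Lambda/\eps)^C$ queries, in at most
\[
CL\,\big(\eps^{-1}\log(3dL\Lambda)\big)^C\min\{\Lambda,\,d^{1/3}\}
\]
rounds.
\end{thm}
\begin{proof}
The algorithm calls Lemma \ref{round} once and Lemma \ref{grad} at most $K$ times. The stated costs follow from Lemma \ref{batch} and $\sqrt\kappa\leq3\delta^{-1}\sqrt L\,\Lambda$. We arrange that the subroutines fail with total probability at most $\delta$.

Run \eqref{chain} with the same $\Sigma$, $J$ and noise, using $\Sigma_*$ instead if \eqref{approx} fails. A gradient step does not increase $U$, and the noise increases its mean by at most $\delta Nd$. Thus $\E U(\bX_j)\leq j\delta Nd$. By Markov's inequality, with probability at least $1-\delta$ we have $U(\bX_j)\leq K^2Nd$ for all $j\leq K$. We claim that on this event, if no subroutine fails,
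\begin{equation}\label{close}
\|\widehat\bX_j-\bX_j\|_{\bM}\leq\frac{j+1}{K+1}\sqrt{\delta d},\qquad0\leq j\leq J .
\end{equation}
This holds for $j=0$. By \eqref{gradU}, $\sqrt{2U}$ is $1$-Lipschitz for $\|\cdot\|_{\bM}$. So \eqref{close} at time $j$ implies $U(\widehat\bX_j)\leq4K^2Nd$, and Lemma \ref{grad} applies. The exact gradient step is non-expansive for $\|\cdot\|_{\bM}$, which gives \eqref{close} at time $j+1$.

Let $\widehat Y$ and $Y$ be the first components of $\widehat\bX_J$ and $\bX_J$. We have shown that $|\widehat Y-Y|\leq\sqrt{\delta d}$ with probability at least $1-2\delta$. By Theorem \ref{ideal}, $Y$ can be coupled with $X\sim\pi$ so that $\|Y-X\|_{L^2}\leq13\sqrt{\delta d}$. The measure $\pi$ is $1$-strongly log-concave with mode in $B(0,2\sqrt d)$, so $\E|X|^4\leq Cd^2$. Let $P$ be the projection onto the ball of radius $R=\delta^{-1/4}\sqrt d$. Then
\begin{align*}
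\|P\widehat Y-X\|_{L^2}&\leq\|P\widehat Y-PY\|_{L^2}+\|Y-X\|_{L^2}+\|(|X|-R)_+\|_{L^2}\\
&\leq\sqrt{\delta d}+2R\sqrt{2\delta}+13\sqrt{\delta d}+Cd/R\leq C\delta^{1/4}\sqrt d .
\end{align*}
Since $X\in D$, the final projection does not increase this distance.
\end{proof}

\begin{rem}
Between Lemma \ref{bias} and the final projection, the form of $f_n$ was used only in Lemma \ref{batch}. The same algorithm therefore applies to every $1$-strongly convex energy with $\kappa$-Lipschitz gradient and minimizer in $B(0,\sqrt d)$. It reduces sampling to $\ell^Cd^{1/3}$ rounds of minimizations of linear tilts of that energy.
\end{rem}

\begin{cor}\label{volume}
Let $D$ be a convex body with $B(0,r)\subset D\subset B(0,R)$, and let $0<\eps<1$. With probability at least $9/10$, the number $\vol(D)^{1/d}$ can be estimated within a factor $e^\eps$ using $(2dR/(\eps r))^C$ projections in $C(\eps^{-1}\log(3dR/r))^Cd^{1/3}$ rounds.
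\end{cor}
\begin{proof}
Let $Z(t)=\int_De^{-t|x|^2/2}dx$, and let $v(t)$ be the second moment of the corresponding probability measure. Then $(\log Z)'=-v/2$, the function $v$ is nonincreasing, and $v(t)\leq\min\{R^2,d/t\}$. Put $t_0=\eps d/(2R^2)$ and $t_1=8d/(\eps r^2)$. By Markov's inequality, $Z(t_1)(t_1/2\pi)^{d/2}\in[1-\eps/8,1]$. Hence
\[
\Big|\log\vol(D)-\frac d2\log\frac{2\pi}{t_1}-\frac12\int_{t_0}^{t_1}v(t)\,dt\Big|\leq\frac{\eps d}2 .
\]
It suffices to estimate $tv(t)/d$ within $\eps'=c\eps/\log(t_1/t_0)$ on a geometric grid of ratio $1+\eps'$. Now $tv(t)$ is the second moment of the standard Gaussian restricted to $\sqrt t\,D$. Theorem \ref{upper}, with accuracy $\eps'/6$, gives samples of norm at most $C\sqrt d/\eps'$ whose second moment is within $\eps'd/2$ of $tv(t)$. We average independent runs, and carry out all runs for all grid points in parallel.
\end{proof}

\section{A Lower Bound for Truncated Gaussians and Further Work}
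We now take $g(x)=|x|^2/2$ and construct a domain on which \eqref{main} cannot be improved. It is the convex hull of balls in orthogonal subspaces, centered along a path with orthogonal steps. Volume forces a typical point to use the whole path. A projection prefers the earlier balls, which are closer and slightly larger.

Let $q$ be a multiple of $4$, and suppose for now that $d=q(b+1)$ with $b\geq\log(8q)$. Take an orthogonal decomposition
\[
\bbR^d=\bigoplus_{j=1}^q(\bbR v_j\oplus E_j),\qquad|v_j|=1,\quad\dim E_j=b,
\]
and call $(v_j,E_j)$ the $j$-th \emph{link}. We write $x_{E_j}$ for the component of $x$ in $E_j$. Put $a=\sqrt{d/q}$ and $\rho_j=a(1-\frac j{2q})$. For weights $p\in[0,\infty)^q$ write $P_j=p_j+\dots+p_q$, and define
\[
D_0=\Big\{\sum_{j=1}^q(aP_jv_j+z_j):\ P_1\leq1,\ z_j\in E_j,\ |z_j|\leq\rho_jp_j\Big\},\qquad D=D_0+B(0,r_0).
\]
Here $r_0=\beta\sqrt d/q$, for a small absolute constant $\beta$. The set $D$ is compact and convex, and $B(0,r_0)\subset D\subset B(0,3\sqrt d)$. The projection of $y$ onto $D$ is determined by $y$ and its projection onto $D_0$. Let $u$ be the unit vector $2q^{-1/2}\sum_{q/4<j\leq q/2}v_j$.

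\begin{lem}\label{mass}
If $\beta$ is small enough, then $S=\{x\in D:\langle u,x\rangle\leq\beta\sqrt d\}$ satisfies $\pi(S)\leq\frac1{10}$.
\end{lem}
\begin{proof}
Let $x\in S$ be within $r_0$ of a point of $D_0$ with weights $p$. Then $\langle u,x\rangle\geq\frac12\sqrt d\,P_{q/2+1}-r_0$, so $P_{q/2+1}\leq3\beta$. Since $\sqrt q\,r_0=\beta a$, it follows that
\[
|\langle v_j,x\rangle|\leq2a,\qquad\sum_{j\leq q/2}|x_{E_j}|\leq2a,\qquad\sum_{j>q/2}|x_{E_j}|\leq4\beta a .
\]
Let $\omega_b$ be the volume of the unit ball of $\bbR^b$. The set $\{|z_1|+\dots+|z_l|\leq s\}\subset(\bbR^b)^l$ has volume $(\omega_b\,b!)^ls^{lb}/(lb)!\leq\omega_b^l(es/l)^{lb}$. Therefore
\[
\vol(S)\leq(4a)^q\,\omega_b^q\,\big(ea\sqrt{32\beta}/q\big)^{qb}.
\]
Restricting to $p\in[\frac1{2q},\frac1q]^q$ gives $\vol(D)\geq(\frac a{2q})^q\omega_b^q(\frac a{4q})^{qb}$. The Gaussian density varies on $D$ by a factor of at most $e^{9d/2}\leq e^{9qb}$, and $(8q)^q\leq e^{qb}$. Hence $\pi(S)\leq(62e^{10}\sqrt\beta)^{qb}$.
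\end{proof}

The next lemma shows that an exact projection reveals only a few new links, however far away the query point is. Put $\eta=1/(12q)$ and $w=\lceil6+\log_2q\rceil$.

\begin{lem}\label{locality}
Let $y\in\bbR^d$, $\alpha_j=\langle v_j,y\rangle$ and $s_j=|y_{E_j}|$, and let $t\geq0$ be an integer. Suppose that, for some $s\geq0$,
\begin{equation}\label{flat}
|\alpha_j|\leq\eta s,\qquad|s_j-s|\leq\eta s\qquad\text{for all }j>t .
\end{equation}
Then the projection of $y$ onto $D_0$ has $p_j=0$ for all $j>t+w$.
\end{lem}
\begin{proof}
The weights of the projection minimize
\[
\frac12\sum_l(aP_l-\alpha_l)^2+\frac12\sum_l(s_l-\rho_lp_l)_+^2 .
\]
Put $h_l=\rho_l(s_l-\rho_lp_l)_+$. Suppose that $p_j>0$ for some $j\geq t+3$, and let $t<i<j$. Moving weight from $j$ to $i$ is feasible, so
\[
h_j-h_i-\sum_{i<l\leq j}a(aP_l-\alpha_l)\geq0 .
\]
By \eqref{flat}, this implies
\begin{equation}\label{kkt}
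a^2P_{i+1}\leq h_j-h_i+a\eta s(j-i).
\end{equation}
Taking $i=t+1$ and using $h_j\leq a(1+\eta)s$ gives $P_{t+2}\leq2s/a$. In particular $s>0$. Next,
\[
h_j-h_i\leq\rho_js_j-\rho_is_i+a^2p_i\leq-\frac{as(j-i)}{2q}+2a\eta s+a^2p_i .
\]
Inserting this in \eqref{kkt} yields $p_i\geq P_{i+1}+s/(4qa)$. Thus $P_{j-1}\geq s/(4qa)$, and $P_i\geq2P_{i+1}$ for $t<i<j$. Consequently $2^{j-t-3}s/(4qa)\leq P_{t+2}\leq2s/a$, which gives $j\leq t+w$.
\end{proof}

\begin{thm}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $0<r\leq\sqrt d$ and $Q\geq1$, and suppose that
\[
\Lambda'=\min\Big\{\Lambda,\ \Big(\frac d{\log(2dQ)}\Big)^{1/3}\Big\}\geq\frac1c .
\]
Let $g(x)=|x|^2/2$. Suppose that a randomized algorithm makes at most $Q$ queries in $T$ rounds, and achieves $W_2(\widehat\pi,\pi)\leq c\sqrt d$ for every $D$ satisfying (A2). Then
\[
T\geq c\,\Lambda'/\log\Lambda' .
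\]
\end{thm}
\begin{proof}
Let $q$ be the largest multiple of $4$ below $c_1\Lambda'$, where $c_1\leq\beta/2$ is a small constant. Put $b=\lfloor d/q\rfloor-1$. Construct the body above in dimension $d'=q(b+1)\geq d/2$, and take its product with $\bbR^{d-d'}$. The product satisfies (A2), and the extra coordinates play no role. Choose the links by a uniformly random orthogonal transformation of $\bbR^{d'}$. It suffices to show that an algorithm with $Tw\leq q/4$ fails.

Consider a simulated run in which the queries of round $i$ are answered using the body with $p_j=0$ for all $j>iw$. In this run, a query $y$ of round $i$ depends only on the algorithm's randomness and the first $t=(i-1)w$ links. Conditionally on these, the coordinates of $y$ in the remaining links have the law of $\varrho\,\xi/|\xi|$, where $\varrho\geq0$ is fixed. Take $s=\varrho\sqrt b/|\xi|$. By Gaussian concentration, \eqref{flat} fails with probability at most
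\[
4q\exp\big(-\tfrac12(\eta\sqrt b-1)^2\big).
\]
Since $\eta\sqrt b\geq\frac1{17}c_1^{-3/2}\sqrt{\log(2dQ)}$, this is at most $1/(10Q)$ when $c_1$ is small. By Lemma \ref{locality}, with probability at least $\frac9{10}$ every simulated answer is the true answer. On this event the simulated and true runs coincide.

The simulated output depends only on the algorithm's randomness and the first $q/4$ links. Given these, the law of $u$ is symmetric. Hence the true output $\widehat X$ satisfies $\langle u,\widehat X\rangle\leq0$ with probability at least $\frac12-\frac1{10}$. Fix links for which this bound holds. By Lemma \ref{mass}, every coupling of $\widehat X$ with $X\sim\pi$ has $\langle u,X-\widehat X\rangle\geq\beta\sqrt{d'}$ with probability at least $\frac3{10}$. Thus $W_2(\widehat\pi,\pi)\geq\beta\sqrt d/3$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove \eqref{main}. The lower bound covers every penalty that is a function of the distance to $D$, every step size schedule, and all higher-order or underdamped integrators built from $\nabla g$ and $\Pi$. It also separates constrained sampling from constrained optimization, since the mode of a truncated Gaussian is the single projection $\Pi(0)$.

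Several questions are not settled here. APLA is optimal in rounds, but it makes polynomially many queries in each round, and we have not bounded its arithmetic cost. We do not know whether about $d^{1/3}$ projections in total suffice. Our dependence on $1/\eps$ is polynomial with an unoptimized exponent, and the guarantee does not control the total variation distance. The optimal number of rounds in that distance remains to be determined.

\begin{thebibliography}{99}

\bibitem{AGLOW} Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, \emph{Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing}, STOC, 2018.

\bibitem{ACV} N. Anari, S. Chewi and T.-D. Vuong, \emph{Fast parallel sampling under isoperimetry}, COLT, 2024.

\bibitem{Brosse} N. Brosse, A. Durmus, \'E. Moulines and M. Pereyra, \emph{Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo}, COLT, 2017.

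\bibitem{BEL} S. Bubeck, R. Eldan and J. Lehec, \emph{Sampling from a log-concave distribution with projected Langevin Monte Carlo}, Discrete Comput. Geom. \textbf{59} (2018).

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, \emph{Complexity of highly parallel non-smooth convex optimization}, NeurIPS, 2019.

\bibitem{CLW} Y. Cao, J. Lu and L. Wang, \emph{On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics}, Arch. Ration. Mech. Anal. \textbf{247} (2023).

\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, \emph{Acceleration with a ball optimization oracle}, NeurIPS, 2020.

\bibitem{Resque} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian, \emph{ReSQueing parallel and private stochastic convex optimization}, FOCS, 2023.

\bibitem{Dogariu} E. Dogariu, \emph{Sharp lower bounds for parallel log-concave sampling}, arXiv:2611.15849.

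\bibitem{DMM} A. Durmus, S. Majewski and B. Miasojedow, \emph{Analysis of Langevin Monte Carlo via convex optimization}, J. Mach. Learn. Res. \textbf{20} (2019).

\bibitem{EM} A. El Alaoui and A. Montanari, \emph{An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory \textbf{68} (2022).

\bibitem{FT} T. Figiel and N. Tomczak-Jaegermann, \emph{Projections onto Hilbertian subspaces of Banach spaces}, Israel J. Math. \textbf{33} (1979).

\bibitem{Brox} K. Gruntkowska, H. Li, A. Rane and P. Richt\'arik, \emph{The ball-proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications}, preprint, 2025.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory \textbf{51} (2005).

\bibitem{GHZ} M. G\"urb\"uzbalaban, Y. Hu and L. Zhu, \emph{Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling}, J. Mach. Learn. Res. \textbf{25} (2024).

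\bibitem{JLLV} H. Jia, A. Laddha, Y. T. Lee and S. Vempala, \emph{Reducing isotropy and volume to KLS: faster rounding and volume algorithms}, arXiv:2008.02146.

\bibitem{Lehec} J. Lehec, \emph{The Langevin Monte Carlo algorithm in the non-smooth log-concave case}, Ann. Appl. Probab. \textbf{33} (2023); arXiv:2101.10695.

\bibitem{MB} T. Mane and A. Boukardagha, \emph{Convergence of reflected Langevin diffusion for constrained sampling}, arXiv:2512.00386.

\bibitem{Nem} A. Nemirovski, \emph{On parallel complexity of nonsmooth convex optimization}, J. Complexity \textbf{10} (1994).

\bibitem{OpenAI} OpenAI, \emph{Subpolynomial query complexity for well-conditioned log-concave sampling}, preprint, github.com/openai/math, 2026.

\bibitem{OV} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000).

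\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, NeurIPS, 2011.

\end{thebibliography}

\end{document}
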